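# Optimal Rates for the Multiplier Bootstrap in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the law of Polyak–Ruppert averaged SGD can be recovered from the data. For step sizes of order $k^{-\gamma}$, Sheshukova et al. (2026) bounded the convex-distance error of the multiplier bootstrap by $n^{1/2-\gamma}\log n$. We show that under their assumptions the same bootstrap trajectories, recentred with one auxiliary run, have error $n^{-\gamma/2}\sqrt{\log n}$. This is polynomially smaller for every $\gamma<1$, and it is minimax optimal, including the logarithm. Without recentring, the exact worst-case order is $n^{1/2-\gamma}$. The upper bounds extend to objectives that are only locally strongly convex and to discontinuous stochastic gradients, such as those of quantile regression. For strongly convex problems with Lipschitz noise, the optimal rate holds for all $\gamma\in(0,1)$.

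## 1 INTRODUCTION

Let $f:\mathbb R^d\to\mathbb R$ be convex with minimizer $\theta^\star$, and suppose that $\nabla f(\theta)=\mathbb E F(\theta,\xi)$. From i.i.d. observations $\xi_k$ and a deterministic $\theta_0$, stochastic gradient descent (SGD) with Polyak–Ruppert averaging computes
$$
\theta_k=\theta_{k-1}-\alpha_kF(\theta_{k-1},\xi_k),\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k,\qquad \alpha_k=\frac{c_0}{(k+k_0)^\gamma}. \tag{1}
$$
Confidence sets for $\theta^\star$ require the law of $T_n=\sqrt n(\bar\theta_n-\theta^\star)$, which is asymptotically normal when $1/2<\gamma<1$ (Polyak and Juditsky, 1992). Fang et al. (2018) estimate this law by rerunning (1) with random weights:
$$
\theta^{\mathsf b}_k=\theta^{\mathsf b}_{k-1}-\alpha_kw_kF(\theta^{\mathsf b}_{k-1},\xi_k),\qquad \theta_0^{\mathsf b}=\theta_0 . \tag{2}
$$
Let $\bar\theta_n^{\mathsf b}$ be the corresponding average. Write $\mathbb P^{\mathsf b}$, $\mathbb E^{\mathsf b}$ and $\mathcal L^{\mathsf b}$ for probability, expectation and law given $\xi_1,\dots,\xi_{n-1}$. For a data-dependent centre $t$, the bootstrap error is
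$$
\Delta_n(t)=\sup_{B\text{ convex}}\big|\mathbb P^{\mathsf b}\big(\sqrt n(\bar\theta_n^{\mathsf b}-t)\in B\big)-\mathbb P(T_n\in B)\big| .
$$
Theorem 1 of Sheshukova et al. (2026) treats strongly convex $f$, noise that is Lipschitz and uniformly sub-Gaussian, bounded positive weights, and $1/2<\gamma<1$. It gives, with probability at least $1-2/n$,
$$
\Delta_n(\bar\theta_n)\le C\Big(\frac{\sqrt{\log n}}{n^{1/2}}+\frac{\log n}{n^{\gamma-1/2}}+\frac{\log^{3/2}n}{n^{\gamma/2}}\Big). \tag{3}
$$
The middle term dominates, and its exponent vanishes as $\gamma\downarrow1/2$. We address two questions.

(i) Is this term unavoidable, either for this procedure or for all procedures?

(ii) What happens when the stochastic gradient is discontinuous? Sheshukova et al. remark that Hölder exponents above $1/2$ can be handled at a slower rate. They leave open the exponent $1/2$ of quantile regression.

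Our contributions are the following.

- We construct a centre $\hat\theta_n$ such that $\Delta_n(\hat\theta_n)\le Cn^{-\gamma/2}\sqrt{\log n}$ under the assumptions of (3). It is computed online and needs no Hessian or covariance estimate.
- We prove that no procedure has a better rate under those assumptions. We also show that the usual centre $\bar\theta_n$ has worst-case error of exact order $n^{1/2-\gamma}$. Any polynomial improvement of (3) therefore requires a change of procedure or stronger assumptions.
- For noise with any mean-square Hölder exponent $\beta\in(0,1]$ we obtain the rate $n^{-\gamma\beta/2}\sqrt{\log n}$. Global strong convexity, sub-Gaussian tails and bounded weights are not needed. This rate is optimal when $\gamma(2-\beta)<1$.

**Notations.** We write $|\cdot|$ for the Euclidean or spectral norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The convex distance $\mathsf d_{\mathsf C}$ between two laws, or two random vectors, is the largest difference of the probabilities they give to a convex Borel set. A bar denotes the average over indices $0,\dots,n-1$. Sums without limits run over $1\le k\le n-1$. Positive constants $c,C$ may change between occurrences. They depend only on $d$, $|\theta_0-\theta^\star|$, the constants in the assumptions, and auxiliary exponents such as $p$ and $\epsilon$.

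**Literature review.** The proof of (3) rests on the Berry–Esseen inequality for nonlinear statistics of Shao and Zhang (2022). Cai et al. (2026) sharpened that inequality and applied it to nonsmooth stochastic approximation with an active manifold. Wei et al. (2026) develop finite-sample distribution theory for online quantile regression.

For *linear* stochastic approximation, the bootstrap bounds of Samsonov et al. (2024) and Butyrin et al. (2025) were improved by Butyrin et al. (2026). They obtain $\sqrt{\log n/n}$ with high probability for all $1/2\le\gamma<1$. Theorem 5 below shows that this rate cannot extend to the nonlinear class covered by (3).

The closest work on nonlinear SGD is Belomestny et al. (2026). In a scalar example they separate the linear term from the curvature bias, and show that the centred Gaussian approximation with the linearized variance has error of order $n^{1/2-\gamma}$. They also give a testing lower bound for estimating the limiting variance from a single trajectory. We estimate the bias from the data, and our minimax bound concerns the whole law and allows full access to the observations.

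Our centre combines several known ideas. Bach and Moulines (2013) linearize a recursion around the running average. Dieuleveut et al. (2020) compare runs in order to remove bias. Reflection is the antithetic device of Hammersley and Morton (1956). Centring a bootstrap at its own mean is standard; see Austern and Syrgkanis (2020).

## 2 MAIN RESULTS

**Assumptions.**

**A1.** The function $f$ is convex and $\nabla f$ is $L$-Lipschitz. On the ball $|\theta-\theta^\star|\le\varrho$, $f$ is twice continuously differentiable and $|\nabla^2f(\theta)-G|\le L|\theta-\theta^\star|$, where $G=\nabla^2f(\theta^\star)\succeq\mu I$ and $\mu,\varrho>0$.

**A2.** The vector $\eta=F(\theta^\star,\xi)$ has covariance $\Sigma_\xi\succeq\mu I$. For all $p\ge2$ and all $\theta$, $\|F(\theta,\xi)\|_p\le\sigma_p(1+|\theta-\theta^\star|)$ with $\sigma_p<\infty$. For some $\beta\in(0,1]$,
$$
\|F(\theta,\xi)-F(\theta^\star,\xi)\|_2\le L|\theta-\theta^\star|^\beta\qquad\text{if }|\theta-\theta^\star|\le\varrho .
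$$

**A3.** The weights are i.i.d. and independent of the data, with mean $1$, variance $1$, and $\|w_1\|_p\le\sigma_p$ for all $p\ge2$.

**A4.** In (1), $c_0,k_0>0$ and $0<\gamma<1$. If $\gamma\le1/2$, we take $\beta=1$ and also require that, for all $\theta,\theta'$ and $p\ge2$,
$$
f\in C^2(\mathbb R^d),\qquad\nabla^2f(\theta)\succeq\mu I,\qquad \|F(\theta,\xi)-F(\theta',\xi)\|_p\le\sigma_p|\theta-\theta'| . \tag{S}
$$

**Discussion of assumptions.** The hypotheses of (3) imply A1–A4 with $\beta=1$. Assumption A2 also allows noise that grows with $\theta$, as in least squares.

In quantile regression at level $q$, $F(\theta,(X,Y))=X(\mathbf 1\{Y\le X^\top\theta\}-q)$. Suppose that $X$ has all moments, that the conditional density of $Y$ is bounded and Lipschitz uniformly in $X$, and that $G$ is invertible. Then
$$
\mathbb E|F(\theta,\xi)-F(\theta^\star,\xi)|^2\le C\,\mathbb E|X|^3\,|\theta-\theta^\star|,
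$$
and A1–A2 hold with $\beta=1/2$.

**The new centre.** We leave (2) unchanged and add one recursion without weights. It starts at $\vartheta_0=\theta_0$. With $v_k=\vartheta_{k-1}-a_k$, it is
$$
\vartheta_k=\vartheta_{k-1}-\alpha_k\Big\{F(a_k,\xi_k)+\frac{F(a_k+\lambda_kv_k,\xi_k)-F(a_k-\lambda_kv_k,\xi_k)}{2\lambda_k}\Big\}. \tag{4}
$$

- If $\gamma>1/2$, take $a_k=\bar\theta_k$ and $\lambda_k=1$. The difference in (4) then compares $\vartheta_{k-1}$ with its reflection about the running average.
- If $\gamma\le1/2$, take $\lambda_k=1/k$. Let $a_k$ be the average of the first $k$ iterates of a pilot run of (1), on the same data, with exponent $3/4$.

The centre is
$$
\hat\theta_n=\mathbb E^{\mathsf b}\bar\theta_n^{\mathsf b}-(\bar\theta_n-\bar\vartheta_n). \tag{5}
$$
This costs three extra gradient evaluations per observation, or four with the pilot, whatever the number of replicates. As in (3), our statements concern the exact conditional law. In practice $\mathbb P^{\mathsf b}$ and $\mathbb E^{\mathsf b}$ are both replaced by averages over replicates.

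### 2.1 Non-asymptotic validity of the recentred bootstrap

Set
$$
r_n=n^{-\gamma\beta/2}\sqrt{\log n}.
$$

**Theorem 1.** *Assume A1–A4. For every $n\ge2$, with probability at least $1-1/n$,*
$$
\Delta_n(\hat\theta_n)\le Cr_n\qquad\text{and}\qquad\Delta_n(\bar\theta_n)\le C\big(r_n+n^{1/2-\gamma}\big).
$$

**Remark 1.** For $\beta=1$, the first bound improves (3) by the factor $n^{(1-\gamma)/2}\sqrt{\log n}$. At $\gamma=2/3$, for example, the rate $n^{-1/6}\log n$ becomes $n^{-1/3}\sqrt{\log n}$. The second bound removes the logarithm from (3) for the unmodified procedure.

**Remark 2.** For quantile regression, $r_n=n^{-\gamma/4}\sqrt{\log n}$. The unmodified procedure already has this rate when $\gamma\ge2/3$.

**Remark 3.** Unlike Sheshukova et al. (2026), we do not track the dependence of the constants on $d$. All optimality claims concern the dependence on $n$.

*Proof sketch.* Up to errors of order $r_n$, the nonlinearity of $\nabla f$ only shifts $T_n$ by a deterministic vector. The same holds for the bootstrap average, and subtracting $\mathbb E^{\mathsf b}\bar\theta_n^{\mathsf b}$ removes its shift. The recursion (4) has the same linear term as SGD but a negligible shift. For $\gamma>1/2$, this is because reflection leaves only the odd part of the nonlinearity, which has almost zero mean under a nearly Gaussian law. Thus $\sqrt n(\bar\theta_n-\bar\vartheta_n)$ recovers the shift of $T_n$. The proof is in Appendix A. ∎

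### 2.2 Gaussian approximation in the real world

Define
$$
\Gamma_{i,k}=\prod_{j=i+1}^k(I-\alpha_jG),\qquad Q_i=\alpha_i\sum_{k=i}^{n-1}\Gamma_{i,k},\qquad \Sigma_n=\frac1n\sum Q_k\Sigma_\xi Q_k^\top,\qquad b_n=\mathbb ET_n .
$$

**Theorem 2.** *Assume A1, A2 and A4. Then $|b_n|\le Cn^{1/2-\gamma}$ and $\mathsf d_{\mathsf C}\big(T_n,\mathcal N(b_n,\Sigma_n)\big)\le Cr_n$.*

The covariance $\Sigma_n$ is the one used by Shao and Zhang (2022) and Sheshukova et al. (2026). Those papers bound the size of the nonlinear remainder. We bound its fluctuation about its mean, which is much smaller. See Appendix B.

### 2.3 Gaussian approximation in the bootstrap world

Let $b_n'=\sqrt n(\mathbb E\bar\theta_n^{\mathsf b}-\theta^\star)$, where the expectation is over both data and weights.

**Theorem 3.** *Assume A1–A4. Then $|b_n'|\le Cn^{1/2-\gamma}$, and with probability at least $1-1/n$,*
$$
\mathsf d_{\mathsf C}\Big(\mathcal L^{\mathsf b}\big(\sqrt n(\bar\theta_n^{\mathsf b}-\hat\theta_n)\big),\mathcal N(b_n,\Sigma_n)\Big)\le Cr_n,
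$$
$$
\mathsf d_{\mathsf C}\Big(\mathcal L^{\mathsf b}\big(\sqrt n(\bar\theta_n^{\mathsf b}-\bar\theta_n)\big),\mathcal N(b_n'-b_n,\Sigma_n)\Big)\le Cr_n .
$$

The proof is in Appendix C. The second bound shows that the error of the usual centre is governed by $b_n'-2b_n$.

### 2.4 Lower bounds

**Theorem 4.** *Let $1/2<\gamma<1$. There is a fixed two-dimensional problem with strongly convex $f$, bounded and Lipschitz Hessian, and additive standard Gaussian noise, with the following property. For any weights satisfying A3 and all large $n$, $\Delta_n(\bar\theta_n)\ge cn^{1/2-\gamma}$ with probability at least $1-1/n$.*

**Theorem 5.** *Let $\gamma(2-\beta)<1$, with $\beta=1$ if $\gamma\le1/2$. For all large $n$ and all $\ell\in[1,\log n]$, there are a scalar oracle $F$ and two laws $P_0,P_1$ of $\xi$ with the following properties.*

*(a) Both problems satisfy A1 and A2, with constants independent of $n$ and $\ell$. If $\beta=1$, the same is true of (S) and of assumptions A1–A3 of Sheshukova et al. (2026).*

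*(b) Let $\pi_j$ be the law of $T_n$ under $P_j$. Every estimator $\hat\pi$ built from $F$, $\xi_1,\dots,\xi_{n-1}$ and independent randomness satisfies*
$$
\max_{j=0,1}\mathbb P_j\Big(\mathsf d_{\mathsf C}(\hat\pi,\pi_j)\ge c\sqrt\ell\,n^{-\gamma\beta/2}\Big)\ge\tfrac14e^{-\ell}.
$$

**Discussion.** With $\ell=\frac12\log n$, an error of order $r_n$ has probability at least $n^{-1/2}/4$. This exceeds the failure probabilities allowed in (3) and in Theorem 1, so the first bound of Theorem 1 is optimal up to a constant. With $\ell=1$, the power of $n$ is seen to be optimal at a fixed confidence level as well.

For $\beta=1$, the condition $\gamma(2-\beta)<1$ always holds. For $\beta<1$ and $\gamma\ge1/(2-\beta)$ we make no optimality claim. Both theorems are proved in Appendix D.

## 3 CONCLUSION

For strongly convex SGD with a locally Lipschitz Hessian and Lipschitz noise, the optimal high-probability rate for estimating the law of the averaged iterate is $n^{-\gamma/2}\sqrt{\log n}$. The multiplier bootstrap attains it after recentring, and in general does not attain it with the usual centre. The optimal dependence on dimension remains open, as does the optimal rate for Hölder noise when $\gamma\ge1/(2-\beta)$.

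---

# APPENDIX

We take $\theta^\star=0$, and write $\eta_k=F(0,\xi_k)$ and $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. Since $\mathsf d_{\mathsf C}\le1$, the upper bounds need only be proved for large $n$. We use two conventions.

- $X_n=O_*(u_n)$ means that for every $A>0$ there is $C_A$ with $\mathbb P(|X_n|>C_Au_n)\le C_An^{-A}$.
- $X_n$ is *negligible relative to* $u_n$ if, for some $\epsilon>0$, $\|X_n\|_p\le C_pn^{-\epsilon}u_n$ for all $p$. Markov's inequality then gives $X_n=O_*(n^{-\epsilon/2}u_n)$.

Appendix F is self-contained. Appendix E uses only Appendix F and Section B.1.

## A Proof of Theorem 1

The first bound follows from Theorems 2 and 3 and the triangle inequality. On the same event, those theorems and (F4) give
$$
\Big|\Delta_n(\bar\theta_n)-\Big\{2\Phi\big(\tfrac12|\Sigma_n^{-1/2}(b_n'-2b_n)|\big)-1\Big\}\Big|\le Cr_n, \tag{6}
$$
where $\Phi$ is the standard normal distribution function. By Lemma 5, $cI\preceq\Sigma_n\preceq CI$. Since $|b_n'-2b_n|\le Cn^{1/2-\gamma}$, the second bound follows. ∎

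## B Proof of Theorem 2

### B.1 A common form for the recursions

Let $\mathcal H$ be the class of maps $K:\mathbb R^d\to\mathbb R^d$ such that
$$
K(0)=0,\qquad|K(x)-K(y)|\le C(|x|+|y|)|x-y| .
$$
The map $H(x)=\nabla f(x)-Gx$ belongs to $\mathcal H$. If $|x|,|y|\le\varrho$, this follows by integrating the Hessian bound. Otherwise $|H(x)-H(y)|\le2L|x-y|$ and $|x|+|y|\ge\varrho$.

We also have
$$
\langle x,\nabla f(x)\rangle\ge c|x|^2/(1+|x|). \tag{7}
$$
Indeed, the left side is at least $\mu|x|^2/2$ on a ball of fixed radius, and $t\mapsto\langle u,\nabla f(tu)\rangle$ is nondecreasing for each $u$.

Consider an adapted recursion $x_k=x_{k-1}-\alpha_kU_k$ with $x_0=\theta_0$ and
$$
U_k=Gx_{k-1}+\eta_k+K(x_{k-1})+g_k+\rho_k .
$$
Here $K\in\mathcal H$, $\mathbb E[g_k|\mathcal F_{k-1}]=0$, and $\rho_k$ is $\mathcal F_{k-1}$-measurable. Call the recursion *admissible* if there are $\mathcal F_{k-1}$-measurable vectors $a_k$ such that the following hold for all $p\ge2$, with $s_k=|x_{k-1}|+|a_k|$.

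- **(R1)** $\|U_k\|_p+\|g_k\|_p\le C(1+\|s_k\|_p)$ and $\mathbb E[|g_k|^2|\mathcal F_{k-1}]\le C(s_k^{2\beta}+s_k^2)$.
- **(R2)** $|\rho_k|\le C(|a_k|s_k+s_k^2/k)$.
- **(R3)** $\langle x_{k-1},\mathbb E[U_k|\mathcal F_{k-1}]\rangle\ge c|x_{k-1}|^2/(1+|x_{k-1}|)-C|a_k||x_{k-1}|$, where the denominator is omitted if $\gamma\le1/2$.
- **(R4)** $\|a_k\|_p\le Ck^{-1/2}$ and $\sqrt n\,a_n=O_*(\sqrt{\log n})$.

By A2, (7) and A4, SGD is admissible with $K=H$, $a_k=\rho_k=0$ and $g_k=F(\theta_{k-1},\xi_k)-\eta_k-\nabla f(\theta_{k-1})$.

The linearized iterates and their normalized average are
$$
J_k=-\sum_{i=1}^k\alpha_i\Gamma_{i,k}\eta_i,\qquad W=\sqrt n\,\bar J_n=-\frac1{\sqrt n}\sum Q_k\eta_k .
$$
Unrolling the recursion and averaging, as in Sheshukova et al. (2026), gives
$$
\sqrt n\,\bar x_n=\frac{Q_0x_0}{\alpha_0\sqrt n}+W-\frac1{\sqrt n}\sum Q_k\big(g_k+\rho_k+K(x_{k-1})\big). \tag{8}
$$

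### B.2 Expansion of the average

**Proposition 1.** *Let $x$ be admissible. If $\gamma\le1/2$, suppose also that $x$ is the SGD sequence or that $K=0$. Put $m_n=-n^{-1/2}\sum Q_k\mathbb EK(x_{k-1})$. Then*
$$
\sqrt n\,\bar x_n=W+m_n+R,\qquad R=O_*(r_n).
$$
*Moreover, $|m_n|\le Cn^{1/2-\gamma}$ and $\|R\|_p\le C(1+n^{1/2-\gamma})$. If $\gamma>1/2$, then*
$$
m_n=-n^{-1/2}\sum Q_k\mathbb EK(J_{k-1})+O(r_n). \tag{9}
$$

*Proof.* Lemma 5 gives $|Q_k|\le C$, so the first term of (8) is $O(n^{-1/2})$. Lemma 2 and (R4) give $\|s_k\|_p\le C\sqrt{\alpha_k}$. Hence $\|g_k\|_p\le C$ and $\|\rho_k\|_p+\|K(x_{k-1})\|_p\le C\alpha_k$. The bounds on $m_n$ and $\|R\|_p$ follow from (F1) and Minkowski's inequality.

*Step 1: the sum of squares.* Let $V_n=\sum s_k^2$. Then
$$
V_n\le3\sum|J_{k-1}|^2+3\sum|x_{k-1}-J_{k-1}|^2+3\sum|a_k|^2 .
$$
The first sum is $O_*(n^{1-\gamma})$ by Lemma 4. By Lemma 3 and (R4), the other two have $L^p$ norms at most $C\sum\alpha_k^{1+\beta/2}$ and $C\log n$. They are therefore negligible relative to $n^{1-\gamma}$, and $V_n=O_*(n^{1-\gamma})$.

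*Step 2: the martingale.* By (R1) and Jensen's inequality,
$$
\sum\mathbb E[|Q_kg_k|^2|\mathcal F_{k-1}]\le C\big(n(V_n/n)^\beta+V_n\big)=O_*(n^{1-\gamma\beta}).
$$
Lemma 6 gives $n^{-1/2}\sum Q_kg_k=O_*(r_n)$.

*Step 3: the terms $\rho_k$.* The sum $\sum s_k^2/k$ is bounded in $L^p$, and $\|\sum_{k\le\sqrt n}|a_k|s_k\|_p\le Cn^{(1-\gamma)/4}$. Both are negligible relative to $n^{(1-\gamma)/2}$.

Fix $A$. By (R4), Step 1 and a union bound, with probability at least $1-Cn^{-A}$,
$$
|a_N|\le C\sqrt{\log n/N}\quad\text{and}\quad V_N\le CN^{1-\gamma}\qquad\text{for all }\sqrt n\le N\le2n .
$$
If $N$ is a power of two, Cauchy–Schwarz gives $\sum_{N/2\le k<N}k^{-1/2}s_k\le V_N^{1/2}$. Summing over such $N$, on this event we obtain
$$
\sum_{\sqrt n<k<n}|a_k|s_k\le Cn^{(1-\gamma)/2}\sqrt{\log n}.
$$
Thus $n^{-1/2}\sum Q_k\rho_k=O_*(r_n)$.

*Step 4: the nonlinear term.* We show that $n^{-1/2}\sum Q_k\{K(x_{k-1})-\mathbb EK(x_{k-1})\}=O_*(r_n)$. If $\gamma\le1/2$, either $K=0$ or Lemma 4 applies to $x$ itself.

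If $\gamma>1/2$, Lemma 4 gives the claim with $J$ in place of $x$. By Lemma 3,
$$
\Big\|n^{-1/2}\sum Q_k\{K(x_{k-1})-K(J_{k-1})\}\Big\|_p\le C\log n\,\big(n^{-1/2}+n^{1/2-\gamma+\gamma\epsilon}\,n^{-\gamma\beta/2}\big).
$$
For small $\epsilon$, this difference is negligible relative to $r_n$. This proves both the claim and (9). ∎

*Proof of Theorem 2.* Apply Proposition 1 to SGD. Taking expectations in (8) gives $b_n=m_n+O(n^{-1/2})$. Hence $|b_n|\le Cn^{1/2-\gamma}$ and
$$
T_n=W+b_n+O_*(r_n). \tag{10}
$$
By (F2) and Lemma 5, $\mathsf d_{\mathsf C}(W,\mathcal N(0,\Sigma_n))\le Cn^{-1/2}$. The conclusion follows from (F3). ∎

## C Proof of Theorem 3

### C.1 The auxiliary run

**Lemma 1.** *If $K\in\mathcal H$ is odd, then $|\mathbb EK(J_k)|\le C\alpha_k^{3/2}\log(k+2)$.*

*Proof.* We may assume that $k$ is large, and we use Lindeberg's replacement method. Let $X_i=-\alpha_i\Gamma_{i,k}\eta_i$ and $q_i=\alpha_i|\Gamma_{i,k}|$ for $1\le i\le k$. By Lemma 5,
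$$
q_i\le C\alpha_k,\qquad\sum_{i\le k} q_i^2\le C\alpha_k,\qquad\sum_{i\le k} q_i^3\le C\alpha_k^2 . \tag{11}
$$
Take $Z\sim\mathcal N(0,I)$ and $Y_i\sim\mathcal N(0,\operatorname{Cov}X_i)$, all independent of each other and of the data. Set $Z_i=\alpha_kZ+\sum_{j=i+1}^kY_j$. Then
$$
|\mathbb EK(J_k)-\mathbb EK(J_k+Z_k)|\le C\alpha_k^{3/2},
$$
and $\mathbb EK(Z_0)=0$ because $K$ is odd.

For $k-1/\alpha_k\le j\le k$ we have $\alpha_k\le\alpha_j\le2\alpha_k$. Hence $\Gamma_{j,k}\succeq(1-2L\alpha_k)^{1/\alpha_k}I\succeq cI$. It follows that
$$
\operatorname{Cov}Z_i\succeq\varsigma_i^2I,\qquad\varsigma_i^2=c\alpha_k^2\min(k-i+1,\,1/\alpha_k).
$$
So $Z_i$ has the law of $\varsigma_iZ+Z_i'$, with $Z_i'$ an independent centred Gaussian vector.

Put $K_i(x)=\mathbb EK(x+\varsigma_iZ)$. Each third derivative of $K_i$ equals $\varsigma_i^{-3}\mathbb E[\{K(x+\varsigma_iZ)-K(x)\}P(Z)]$ for a Hermite polynomial $P$ of degree three. Therefore
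$$
|\nabla^3K_i(x)|\le C\varsigma_i^{-2}(|x|+\varsigma_i).
$$
The vector $S_i=\sum_{j<i}X_j+Z_i'$ is independent of $(X_i,Y_i)$, and $\|S_i\|_2+\varsigma_i\le C\sqrt{\alpha_k}$. The first two moments of $X_i$ and $Y_i$ agree, so Taylor's formula gives
$$
|\mathbb EK_i(S_i+X_i)-\mathbb EK_i(S_i+Y_i)|\le C\sqrt{\alpha_k}\,q_i^3\varsigma_i^{-2}\le C\sqrt{\alpha_k}\Big(\frac{\alpha_k}{k-i+1}+\frac{q_i^3}{\alpha_k}\Big).
$$
These differences telescope to $\mathbb EK(J_k+Z_k)-\mathbb EK(Z_0)$. Summing over $i$ and using (11) completes the proof. ∎

**Proposition 2.** *The recursion (4) satisfies $\sqrt n\,\bar\vartheta_n=W+O_*(r_n)$.*

*Proof.* In both cases $a_k$ is an $\mathcal F_{k-1}$-measurable SGD average with exponent above $1/2$. The linear term of that run is bounded in $L^p$ by (F1), and is $O_*(\sqrt{\log n})$ by Lemma 6. Proposition 1 for that run therefore gives (R4).

Let $U_k$ be the expression in braces in (4), and put $g_k=U_k-\eta_k-\mathbb E[U_k|\mathcal F_{k-1}]$. Write $x=\vartheta_{k-1}$ and drop the index from $a,v,\lambda$. Then
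$$
\mathbb E[U_k|\mathcal F_{k-1}]=Gx+H(a)+\frac{H(a+\lambda v)-H(a-\lambda v)}{2\lambda}. \tag{12}
$$

*Case $\gamma>1/2$.* The evaluation points $a$, $x$ and $2a-x$ have norm at most $2s_k$, and their coefficients in $U_k$ sum to one. So A2 gives (R1). Take
$$
K(x)=\tfrac12\{H(x)-H(-x)\},\qquad\rho_k=H(a)+\tfrac12\{H(-x)-H(2a-x)\}.
$$
Since $H\in\mathcal H$, we have $K\in\mathcal H$ and (R2). The vector (12) differs from $\frac12\{\nabla f(x)-\nabla f(-x)\}$ by at most $2L|a|$. Applying (7) at $x$ and at $-x$ gives (R3).

Proposition 1 now applies. Since $K$ is odd, (9) and Lemma 1 give
$$
|m_n|\le Cr_n+Cn^{-1/2}\log n\sum\alpha_k^{3/2}\le Cr_n,
$$
where the last step uses $1/2<\gamma<1$.

*Case $\gamma\le1/2$.* By (S), the conditional $L^p$ norm of $U_k-\eta_k$ is at most $\sigma_p(|a|+|v|)$, which gives (R1). Take $K=0$, and let $\rho_k$ be the last two terms of (12). Then
$$
|\rho_k|\le C|a|^2+C(|a|+|v|/k)|v|,
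$$
which gives (R2). The vector (12) equals $\nabla f(a)+M(x-a)$, where $M$ is an average of Hessians and so $\mu I\preceq M\preceq LI$. This gives (R3). Proposition 1 applies with $m_n=0$. ∎

### C.2 The conditional law

Under the joint law of data and weights, (2) is SGD for the same $f$, with observations $(w_k,\xi_k)$ and oracle $wF(\theta,\xi)$. This oracle satisfies A2, and it satisfies (S) whenever $F$ does. Proposition 1 therefore gives $|b_n'|\le Cn^{1/2-\gamma}$ and
$$
\sqrt n\,\bar\theta_n^{\mathsf b}=W+W^{\mathsf b}+b_n'+R',\qquad W^{\mathsf b}=-\frac1{\sqrt n}\sum(w_k-1)Q_k\eta_k,
$$
with $R'=O_*(r_n)$ and $\|R'\|_2\le C\sqrt n$.

By Cauchy–Schwarz, $\mathbb E[|R'|\mathbf 1\{|R'|>C_Ar_n\}]\le Cn^{(1-A)/2}$ for every $A$. Markov's inequality then gives $\mathbb E^{\mathsf b}R'=O_*(r_n)$. Since $\mathbb E^{\mathsf b}W^{\mathsf b}=0$, equations (5), (10) and Proposition 2 yield
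$$
\begin{aligned}
\sqrt n(\bar\theta_n^{\mathsf b}-\hat\theta_n)&=W^{\mathsf b}+b_n+R_1,\\
\sqrt n(\bar\theta_n^{\mathsf b}-\bar\theta_n)&=W^{\mathsf b}+b_n'-b_n+R_2,
\end{aligned} \tag{13}
$$
with $R_1,R_2=O_*(r_n)$.

Given the data, $W^{\mathsf b}$ is a sum of independent centred vectors with total covariance $\Sigma_n^{\mathsf b}=n^{-1}\sum Q_k\eta_k\eta_k^\top Q_k^\top$. Outside an event of probability at most $Cn^{-2}$,
$$
|\Sigma_n^{\mathsf b}-\Sigma_n|\le C\sqrt{\frac{\log n}n},\qquad\frac1n\sum|\eta_k|^3\le C,\qquad\mathbb P^{\mathsf b}(|R_1|+|R_2|>Cr_n)\le\frac1n .
$$
The first two bounds follow from Lemma 6 applied to the centred summands. The third follows from Markov's inequality.

When these bounds hold and $n$ is large, $\Sigma_n^{\mathsf b}\succeq cI$. Then (F2) and (F4) give
$$
\mathsf d_{\mathsf C}\big(\mathcal L^{\mathsf b}(W^{\mathsf b}),\mathcal N(0,\Sigma_n)\big)\le C\sqrt{\log n/n}.
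$$
Applying (F3) conditionally to (13) proves Theorem 3. ∎

## D Lower bounds

In both constructions $G=I$ and $\eta$ is standard Gaussian, so the $Q_k$ may be treated as scalars. Each coordinate of $J_k$ is $\mathcal N(0,\nu_k)$, where $\nu_k=(1-\alpha_k)^2\nu_{k-1}+\alpha_k^2$. The difference $e_k=\nu_k-\alpha_k/2$ satisfies $e_k=(1-\alpha_k)^2e_{k-1}+o(\alpha_k^2)$. By Lemma 5, $e_k=o(\alpha_k)$, so $\nu_k\sim\alpha_k/2$.

### D.1 Proof of Theorem 4

The multipliers double the noise variance. We choose a nonlinearity whose mean does not double with it.

Let $\mathrm i=\sqrt{-1}$, and let $\chi$ be a smooth compactly supported function equal to $1$ near $0$. Put $\Psi(x)=\epsilon_0\chi(x)|x|^{2+\mathrm i}$, with $\Psi(0)=0$. Then $\Psi'$ is Lipschitz and $\Psi'(0)=0$. Choose $\epsilon_0>0$ so that $|\Psi'|\le1/2$. On $\mathbb R^2$, define
$$
\nabla f(x_1,x_2)=\big(x_1+\operatorname{Re}\Psi(x_1),\;x_2+\operatorname{Im}\Psi(x_2)\big),\qquad F(x,\xi)=\nabla f(x)+\xi,
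$$
with $\xi\sim\mathcal N(0,I)$. The Hessian is Lipschitz and lies between $I/2$ and $3I/2$.

Let $J_k'$ be $J_k$ with $\eta_i$ replaced by $w_i\eta_i$. Let $j_k$ and $j_k'$ be the first coordinates of $J_k$ and $J_k'$. The two coordinates of each vector have the same law. Identifying $\mathbb R^2$ with $\mathbb C$, we obtain from (9)
$$
b_n'-2b_n=-n^{-1/2}\sum Q_k\big\{\mathbb E\Psi(j_{k-1}')-2\mathbb E\Psi(j_{k-1})\big\}+O(r_n).
$$

We have $j_k/\sqrt{\alpha_k}\Rightarrow\mathcal N(0,1/2)$. By (11) and Lyapunov's theorem, $j_k'/\sqrt{\alpha_k}\Rightarrow\mathcal N(0,1)$. Both sequences are bounded in $L^4$. Therefore, with $Z\sim\mathcal N(0,1)$,
$$
\mathbb E\Psi(j_k')-2\mathbb E\Psi(j_k)=\alpha_k^{1+\mathrm i/2}(\kappa+o(1)),\qquad\kappa=\epsilon_0(1-2^{-\mathrm i/2})\,\mathbb E|Z|^{2+\mathrm i}.
$$
Here $\kappa\ne0$, because $\mathbb E|Z|^{2+\mathrm i}=2^{1+\mathrm i/2}\pi^{-1/2}\Gamma(\frac{3+\mathrm i}2)$ and Euler's Gamma function has no zeros.

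By Lemma 5 and dominated convergence,
$$
\frac1n\sum Q_k\Big(\frac{\alpha_{k-1}}{\alpha_n}\Big)^{1+\mathrm i/2}(\kappa+o(1))\longrightarrow\kappa\int_0^1u^{-\gamma(1+\mathrm i/2)}du=\frac{\kappa}{1-\gamma-\mathrm i\gamma/2}\neq0 .
$$
In this example $\beta=1$, so $r_n=o(n^{1/2-\gamma})$. Hence $|b_n'-2b_n|\ge cn^{1/2-\gamma}$ for large $n$. The theorem follows from (6). ∎

### D.2 Proof of Theorem 5

*The two problems.* We use a cosine perturbation, as in Belomestny et al. (2026), but place it at the scale of the iterates and give it an unknown amplitude. Set
$$
h=n^{-\gamma/2},\qquad\tau=\sqrt{\ell/n},\qquad\psi(x)=h^\beta\big(1-\cos(x/h)\big).
$$
Let $\xi=(\eta,z)$ and $F(x,\xi)=x+\eta+z\psi(x)$. Under $P_j$, the variables $\eta\sim\mathcal N(0,1)$ and $z\in\{-1,1\}$ are independent, and $\mathbb Ez=j\tau$. Thus $f_j'(x)=x+j\tau\psi(x)$, $\theta^\star=0$ and $G=1$.

Since $\gamma(2-\beta)<1$, we have $|f_j'''|\le\tau h^{\beta-2}\to0$ and $|f_j''-1|\le\tau h^{\beta-1}\to0$. Also,
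$$
|\psi|\le2h^\beta,\qquad|\psi(x)-\psi(y)|\le h^\beta\min(2,|x-y|/h)\le2|x-y|^\beta .
$$
The noise is a standard Gaussian variable plus an independent bounded one, so it is uniformly sub-Gaussian. These bounds prove (a).

*Separation of the laws.* Couple the two runs $\theta^0,\theta^1$ using common $\eta_k$ and i.i.d. pairs $(z_k^0,z_k^1)$ with $\mathbb P(z_k^0\neq z_k^1)=\tau/2$. Let $K(x)=h^2(1-\cos(x/h))$. Since $|K'(x)|\le|x|$, $K$ belongs to $\mathcal H$ uniformly in $n$. By (8),
$$
T_n^0-T_n^1=\frac1{\sqrt n}\sum Q_kd_k+\frac{\tau h^{\beta-2}}{\sqrt n}\sum Q_kK(\theta_{k-1}^1), \tag{14}
$$
where $d_k=(z_k^1-\tau)\psi(\theta_{k-1}^1)-z_k^0\psi(\theta_{k-1}^0)$.

The $d_k$ are martingale differences for the joint filtration. They satisfy $|d_k|\le Ch^\beta$, and their conditional variances are at most
$$
C\big(\tau h^{2\beta}+|\theta_{k-1}^1-\theta_{k-1}^0|^{2\beta}\big).
$$
Both runs have the same $J$, so Lemma 3 gives $\|\theta_k^1-\theta_k^0\|_p\le C\alpha_k^{1/2+\beta/4}$. By (F1), for $p\ge4$ the first term of (14) has $L^p$ norm at most
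$$
C\Big\{\sqrt\tau\,h^\beta+\Big(\frac1n\sum\alpha_k^{\beta+\beta^2/2}\Big)^{1/2}+n^{-1/4}h^\beta\Big\}.
$$
It is therefore negligible relative to $h^\beta$.

For the second term, Lemmas 3 and 4 give, for some $\epsilon>0$,
$$
\sum Q_kK(\theta_{k-1}^1)=h^2\sum Q_k\big(1-e^{-\nu_{k-1}/(2h^2)}\big)+O_*(n^{1-\epsilon}h^2).
$$
The factors in parentheses lie in $[0,1]$, and they are at least $c$ for $k\ge n/4$. By Lemma 5, the main term is at least $cnh^2$. Hence, with probability at least $1-C/n$,
$$
T_n^0-T_n^1\ge\delta:=c\sqrt\ell\,h^\beta .
$$

Under $P_0$ we have $H=0$, so (8) gives $\|T_n^0\|_2\le C$. By Chebyshev's inequality and the pigeonhole principle, some interval $(x,x+\delta]$ has $\pi_0$-mass at least $c\delta$. For this $x$ and large $n$,
$$
\mathbb P(T_n^1\le x)\ge\mathbb P(T_n^0\le x+\delta)-C/n\ge\mathbb P(T_n^0\le x)+c\delta .
$$
Thus $D:=\mathsf d_{\mathsf C}(\pi_0,\pi_1)\ge c\sqrt\ell\,n^{-\gamma\beta/2}$.

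*Testing.* The events $E_j=\{\mathsf d_{\mathsf C}(\hat\pi,\pi_j)<D/2\}$ are disjoint. For one observation, $\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)=\tau^2$. The divergence for the whole sample is therefore at most $\ell$, and independent randomization does not change it. By (F5), $\mathbb P_0(E_0^c)+\mathbb P_1(E_1^c)\ge e^{-\ell}/2$. This proves (b). ∎

## E Results for the last iterate

**Lemma 2.** *An admissible recursion satisfies $\|x_k\|_p\le C\sqrt{\alpha_k}$ for every $p\ge2$.*

*Proof.* Take $p$ even, and put $u_k=\mathbb E|x_k|^p$ and $y=u_{k-1}^{1/p}$. By (R1) and (R4), $\|U_k\|_p\le C(1+y)$, so every $u_k$ is finite. We use the inequality
$$
|x+v|^p\le|x|^p+p|x|^{p-2}\langle x,v\rangle+C(|x|^{p-2}|v|^2+|v|^p).
$$
Together with (R3) and Hölder's inequality, it gives
$$
u_k\le u_{k-1}-c\alpha_kD_k+C\big(\alpha_kk^{-1/2}y^{p-1}+\alpha_k^2y^{p-2}+\alpha_k^2y^p+\alpha_k^p\big). \tag{15}
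$$
Here $D_k=\mathbb E[|x_{k-1}|^p/(1+|x_{k-1}|)]$ if $\gamma>1/2$, and $D_k=u_{k-1}$ otherwise.

Suppose that, for some $0\le\epsilon<\min(\gamma,1-\gamma)$,
$$
D_k\ge\tfrac12k^{-\epsilon}u_{k-1}-C\alpha_k^p. \tag{16}
$$
Put $\delta_k=\alpha_kk^{-\epsilon}$ and $\omega_k=k^\epsilon\sqrt{\alpha_k}$. Then
$$
\alpha_kk^{-1/2}\le C\delta_k\omega_k,\qquad\alpha_k^2\le\delta_k\omega_k^2,\qquad\alpha_k^p\le C\delta_k\omega_k^p,\qquad\alpha_k^2=o(\delta_k).
$$
For large $k$, Young's inequality turns (15) into $u_k\le(1-c\delta_k)u_{k-1}+C\delta_k\omega_k^p$. Since $\omega_{k-1}/\omega_k=1+O(1/k)=1+o(\delta_k)$, induction gives $u_k\le C\omega_k^p$.

If $\gamma\le1/2$, then (16) holds with $\epsilon=0$, and the proof is complete.

Let $\gamma>1/2$. Then (16) holds whenever $\mathbb E[|x_{k-1}|^p\mathbf 1\{|x_{k-1}|>k^\epsilon\}]$ decays faster than every power of $k$. We proceed in three stages.

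1. By (15), $1+u_k\le(1+C\alpha_kk^{-1/2})(1+u_{k-1})$. The series $\sum_{k\ge1}\alpha_kk^{-1/2}$ converges, so all moments of $x_k$ are bounded.
2. By Markov's inequality, (16) then holds with $\epsilon=(1-\gamma)/2$. This gives $\|x_k\|_p\le Ck^{1/2-\gamma}$ for all $p$.
3. Markov's inequality now gives (16) with $\epsilon=0$, which proves the lemma. ∎

**Lemma 3.** *Let $x$ be admissible, $\widetilde K\in\mathcal H$, $p\ge2$ and $\epsilon>0$. Then*
$$
\|x_k-J_k\|_p\le C\alpha_k^{(1+\beta)/2-\epsilon},\qquad\|\widetilde K(x_k)-\widetilde K(J_k)\|_p\le C\alpha_k^{1+\beta/2-\epsilon}.
$$

*Proof.* We may assume $p\ge1/\epsilon$. We have
$$
x_k-J_k=\Gamma_{0,k}x_0-\sum_{i=1}^k\alpha_i\Gamma_{i,k}\{K(x_{i-1})+\rho_i\}-\sum_{i=1}^k\alpha_i\Gamma_{i,k}g_i .
$$
By Lemma 2, $\|K(x_{i-1})+\rho_i\|_p\le C\alpha_i$. Lemma 5 then bounds the first two terms by $C\alpha_k$ in $L^p$. By (F1), (R1) and Lemma 5, the last term has norm at most
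$$
C\Big(\sum_{i\le k}\alpha_i^{2+\beta}|\Gamma_{i,k}|^2\Big)^{1/2}+C\Big(\sum_{i\le k}\alpha_i^p|\Gamma_{i,k}|^p\Big)^{1/p}\le C\big(\alpha_k^{(1+\beta)/2}+\alpha_k^{1-1/p}\big).
$$
This proves the first bound. The second follows from Hölder's inequality and $\|x_k\|_{2p}+\|J_k\|_{2p}\le C\sqrt{\alpha_k}$. ∎

The next lemma applies in particular to $J$, which is SGD started at $0$ with oracle $Gx+\eta$.

**Lemma 4.** *Let $y_k$ be the SGD iterates of a problem satisfying A1, A2 and (S), with $0<\gamma<1$. Let $S=\sum A_kK(y_{k-1})$, where $K\in\mathcal H$ and the $A_k$ are deterministic matrices with $|A_k|\le C$. Then*
$$
\sum|y_{k-1}|^2=O_*(n^{1-\gamma}),\qquad S-\mathbb ES=O_*\big(\sqrt{n^{1-\gamma}\log n}\big).
$$

*Proof.* Fix $i$. Replace $\xi_i$ by an independent copy $\xi_i'$, and denote the resulting objects by $y_k'$ and $S'$. The $i$th martingale increment of $S$ is $d_i=\mathbb E[S-S'|\mathcal F_i]$. Put
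$$
\mathcal G=\sigma(\mathcal F_i,\xi_i'),\qquad Y_i=|F(y_{i-1},\xi_i)|+|F(y_{i-1},\xi_i')| .
$$
For $k>i$, expanding the square and using (S) shows that step $k$ multiplies $\mathbb E[|y_{k-1}-y_{k-1}'|^2|\mathcal G]$ by at most $1-2\mu\alpha_k+C\alpha_k^2$. The conditional second moments of $y_k$ and $y_k'$ satisfy the same recursion with an additional term $C\alpha_k^2$. With $t_k=\sum_{j=1}^k\alpha_j$, Lemma 5 gives, for $k\ge i$,
$$
\mathbb E[|y_k-y_k'|^2|\mathcal G]\le Ce^{-\mu(t_k-t_i)}\alpha_i^2Y_i^2,
$$
$$
\mathbb E[|y_k|^2+|y_k'|^2|\mathcal G]\le C(|y_{i-1}|^2+\alpha_i^2Y_i^2+\alpha_i).
$$
Use the definition of $\mathcal H$ and conditional Cauchy–Schwarz, and sum over $k$ by Lemma 5. This gives
$$
|d_i|\le C\,\mathbb E\big[Y_i(|y_{i-1}|+\alpha_iY_i+\sqrt{\alpha_i})\,\big|\,\mathcal F_i\big].
$$
By A2 and Lemma 2,
$$
\|d_i\|_p\le C\sqrt{\alpha_i},\qquad\mathbb E[|d_i|^2|\mathcal F_{i-1}]\le C(\alpha_i+|y_{i-1}|^2+|y_{i-1}|^4). \tag{17}
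$$

The first bound in (17) and (F1) give $\|S-\mathbb ES\|_p\le Cn^{(1-\gamma)/2}$. Apply this with $A_k=I$ and $K(y)=|y|^2e$ for a unit vector $e$. Since $\sum\mathbb E|y_{k-1}|^2\le Cn^{1-\gamma}$, the first claim follows.

Next, $\|\sum|y_{k-1}|^4\|_p\le C\sum\alpha_k^2$, so this sum is negligible relative to $n^{1-\gamma}$. The conditional variances in (17) therefore sum to $O_*(n^{1-\gamma})$. Lemma 6 gives the second claim. ∎

## F Technical bounds

**Lemma 5.** *Let $t_k=\sum_{j=1}^k\alpha_j$. For $i\le k$, $|\Gamma_{i,k}|\le Ce^{-\mu(t_k-t_i)}$. For fixed $a,b>0$,*
$$
\alpha_i^ae^{-b(t_k-t_i)}\le C\alpha_k^a,\qquad\sum_{i\le k}\alpha_i^{1+a}e^{-b(t_k-t_i)}\le C\alpha_k^a,\qquad\alpha_i\sum_{k\ge i}e^{-b(t_k-t_i)}\le C .
$$
*Moreover, $|Q_i|\le C$, and for each $\delta>0$, $Q_i\to G^{-1}$ uniformly over $\delta n\le i\le(1-\delta)n$. In particular, $cI\preceq\Sigma_n\preceq CI$ for large $n$.*

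*Proof.* Once $\alpha_jL\le1$, we have $|I-\alpha_jG|\le1-\mu\alpha_j$. This gives the bound on $\Gamma_{i,k}$.

Since $\log(\alpha_{j-1}/\alpha_j)=o(\alpha_j)$, for each $\epsilon>0$ we have
$$
\alpha_i/\alpha_k\le C_\epsilon e^{\epsilon(t_k-t_i)},
$$
with $C_\epsilon=1$ when $i$ is large. The sums $\sum_{i\le k}\alpha_ie^{-b(t_k-t_i)/2}$ and $\sum_{k\ge i}\alpha_ke^{-b(t_k-t_i)/2}$ are bounded, by comparison with an integral. These facts give the three displayed bounds and $|Q_i|\le C$.

Telescoping gives $\sum_{k=i}^{n-1}\alpha_{k+1}\Gamma_{i,k}=G^{-1}(I-\Gamma_{i,n})$. Hence, for $\epsilon<\mu/2$ and large $i$,
$$
|Q_i-G^{-1}|\le C|\Gamma_{i,n}|+\sum_{k\ge i}\big(e^{\epsilon(t_{k+1}-t_i)}-1\big)\alpha_{k+1}|\Gamma_{i,k}|\le C|\Gamma_{i,n}|+C\epsilon .
$$
Finally, $t_n-t_i\to\infty$ uniformly over $i\le(1-\delta)n$. ∎

**Lemma 6.** *For each $n$, let $d_1,\dots,d_{n-1}$ be martingale differences of fixed dimension with $\|d_k\|_p\le C_p$ for all $p$. Suppose that $\sum\mathbb E[|d_k|^2|\mathcal F_{k-1}]=O_*(n^a)$ for some $a>0$. Then $\sum d_k=O_*(\sqrt{n^a\log n})$.*

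*Proof.* Work coordinatewise, and put $B=n^{a/4}$. Let $\tilde d_k$ be $d_k\mathbf 1\{|d_k|\le B\}$ minus its conditional mean. Then $\sum\mathbb E|d_k-\tilde d_k|\le2nC_p^pB^{1-p}$ for all $p$, so the truncation error is $O_*(1)$.

The $\tilde d_k$ are bounded by $2B$, and their conditional variances do not exceed those of the $d_k$. Freedman's (1975) inequality states that
$$
\mathbb P\Big(\Big|\sum\tilde d_k\Big|\ge u,\ \sum\mathbb E[\tilde d_k^2|\mathcal F_{k-1}]\le v\Big)\le2\exp\Big(-\frac{u^2}{2v+4Bu}\Big).
$$
Take $v=C_An^a$, and let $u$ be a large multiple of $\sqrt{n^a\log n}$. Then $Bu=o(v)$, and the claim follows. ∎

**Published results used above.**

**(F1)** (Burkholder, 1973.) For martingale differences $d_k$ and $p\ge2$, the norm $\|\sum d_k\|_p$ is at most $C(\sum\|d_k\|_p^2)^{1/2}$. It is also at most
$$
C\Big\|\sum\mathbb E[|d_k|^2|\mathcal F_{k-1}]\Big\|_{p/2}^{1/2}+C\Big(\sum\|d_k\|_p^p\Big)^{1/p}.
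$$

**(F2)** (Raič, 2019.) If $X_k$ are independent centred vectors with total covariance $\Sigma\succ0$, then
$$
\mathsf d_{\mathsf C}\Big(\sum X_k,\mathcal N(0,\Sigma)\Big)\le(42d^{1/4}+16)\sum\mathbb E|\Sigma^{-1/2}X_k|^3 .
$$

**(F3)** (Ball, 1993.) The inner and outer $\epsilon$-shells of a convex set each have standard Gaussian measure at most $4d^{1/4}\epsilon$. Consequently, if $N=\mathcal N(b,\Sigma)$ with $\Sigma\succeq cI$, then for any random vectors $X,R$,
$$
\mathsf d_{\mathsf C}(X+R,N)\le\mathsf d_{\mathsf C}(X,N)+C\epsilon+\mathbb P(|R|>\epsilon).
$$

**(F4)** (Devroye et al., 2018.) For positive definite $\Sigma,\Sigma'$, with $|\cdot|_{\mathrm F}$ the Frobenius norm,
$$
\mathsf d_{\mathsf C}(\mathcal N(0,\Sigma'),\mathcal N(0,\Sigma))\le\tfrac32|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I|_{\mathrm F}.
$$
For a shift of the mean, total variation is attained on a half-space, so
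$$
\mathsf d_{\mathsf C}(\mathcal N(b,\Sigma),\mathcal N(b',\Sigma))=2\Phi\big(\tfrac12|\Sigma^{-1/2}(b-b')|\big)-1 .
$$

**(F5)** (Bretagnolle–Huber inequality; Tsybakov, 2009, Chapter 2.) For probability measures $P,P'$ and any event $E$, $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P'\|P)}$.
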